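# The Time Needed to Identify Equilibrium Routes in a Dual Scheme for Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual subgradient scheme for traffic assignment is known to generate only equilibrium routes after finitely many iterations. We ask how many iterations this takes when accidental near-ties between routes are removed by perturbing the free-flow travel times independently and uniformly. For networks with at most two origins, the number is shown to be polynomial in the network size and the data, with high probability. This requires Lipschitz continuous travel times and modified harmonic step lengths whose scale is at least the Lipschitz constant.

With three origins the conclusion is false, and it is also false for planar networks with many origins. We construct both kinds of networks, with affine travel times and polynomially bounded data, such that for every vector of free-flow times in a unit cube some route misses being shortest by an exponentially small amount. For any fixed modified harmonic step length rule, the scheme generates this route in a fixed fraction of its iterations for an exponentially long time, even if it is started at the equilibrium travel times. The same holds for the method of successive averages.

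**Keywords:** *Traffic Assignment, Subgradient Optimization, Finite Identification, Smoothed Analysis, Isolation Lemma, Method of Successive Averages.*

## 1 Introduction

Many uses of a traffic assignment require the set of equilibrium routes in addition to the arc flows. An example is the calculation of most likely route flows (Bar-Gera, 2006). This paper is concerned with the time that an iterative method needs to stop generating other routes.

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $m$ arcs. Each origin–destination (OD) pair $(p,q)\in\mathcal C$ has a nonempty set $\mathcal R_{pq}$ of simple routes and a demand $d_{pq}>0$. The total demand is $D$. The travel time on arc $a$ is
$$t_a(f_a)=\tau_a+\varphi_a(f_a),$$
where $\tau_a>0$ is the free-flow time, and $\varphi_a$ is continuous, strictly increasing and unbounded, with $\varphi_a(0)=0$. The traffic assignment problem is
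$$\text{[TAP]}\qquad \min\ T(f)=\sum_{a\in\mathcal A}\int_0^{f_a}t_a(s)\,ds,$$
taken over the arc flows $f$ induced by route flows $h\ge 0$ that meet the demands. A feasible $h$ is optimal exactly when it uses only routes that are shortest at its own travel times. The optimal arc flow $f^*$ is unique, and we put $u^*=t(f^*)$. We write $\mathcal R_{pq}(u)$ for the set of shortest routes at arc lengths $u$, and call the members of $\mathcal R_{pq}(u^*)$ *equilibrium routes*.

Larsson, Liu and Patriksson (1997) solve [TAP] by the dual scheme
$$u^{k+1}=\max\{u^k+\gamma_k(y^k-f^k),\,t(0)\},\qquad \gamma_k=\frac{\alpha}{k+\beta},\qquad k=1,2,\dots \tag{1}$$
Here $\alpha>0$, $\beta\ge0$, $f^k_a=t_a^{-1}(u^k_a)$, and $y^k$ is the arc flow of an all-or-nothing assignment $h^k$ to shortest routes at $u^k$. We allow arbitrary tie-breaking and any starting point with $t(0)\le u^1\le t(De)$, where $e$ is the vector of ones.

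Their Theorem 3 shows that the simple averages $h(l)$ of $h^1,\dots,h^l$ approach the set of optimal route flows. Their Theorem 4 shows that there is a least integer $K$ such that
$$\mathcal R_{pq}(u^k)\subseteq\mathcal R_{pq}(u^*)\qquad\text{for all }(p,q)\in\mathcal C\text{ and all }k\ge K .$$
They recommend postponing the averaging on account of this threshold, and estimate it at about 25 for the Sioux Falls network.

No bound on $K$ in terms of the network size can hold for all data, since two routes may happen to be almost equally long. Such a coincidence ought to disappear when the free-flow times are perturbed. We therefore ask: *is $K$ polynomially bounded for typical free-flow times?*

Identification bounds for first-order methods are usually expressed in terms of a strict complementarity gap, whose size is left open (e.g., Nutini et al., 2019; Bomze et al., 2020). Harks (2026) proves identification and sharp asymptotic rates for the Frank–Wolfe method with the steps in (1), with instance-dependent constants. Smoothed bounds on gaps of this kind are known in other models. Spielman and Teng (2003) perturb all the data of a linear program. Harks and Prochno (2026) perturb every generating point of a polytope, and obtain a bound that is polynomial in the number of points. Neither model fits [TAP], whose polytope is dictated by the network and may have exponentially many vertices. For linear costs, the isolation lemmas of Mulmuley et al. (1987) and Gamarnik et al. (2012) perturb the objective only. These might suggest that the answer to our question is always yes. We know of no earlier result on it.

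We show that the answer is yes for two origins, under the assumptions of Theorem 2, and no for three origins. It is also no for planar networks. In the negative cases the congestion itself maintains a system of exact ties between routes. These ties force a further pair of routes to be almost tied, and the perturbation cannot separate that pair.

The paper is organized as follows. Section 2 bounds $K$ in terms of the gap. Section 3 gives an isolation theorem for [TAP] and the polynomial bound, and Section 4 gives the exponential examples. Consequences for other methods, and for a question on integer arc lengths, are derived in Section 5. Conclusions are drawn in Section 6.

## 2 The Gap and the Identification Time

The *excess* of a route is its length at $u^*$ minus the length of a shortest route in its OD pair. The *gap* $\Delta$ is the least positive excess, with $\Delta=\infty$ if there is none. The symbol $\|\cdot\|$ denotes the Euclidean norm.

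Choose $B\ge D$ such that $\varphi_a(B)\ge\varphi_a(D)+\gamma_1D$ for all $a$. We assume that every $\varphi_a$ has Lipschitz constant $\Lambda$ on $[0,B]$, and define
$$\nu=\min\{1,\alpha/\Lambda\},\qquad Q=(\beta+3)\,mB^2(\alpha+\Lambda)^2/\nu . \tag{2}$$
These quantities do not depend on $\tau$. The following estimate is of a standard type (cf. Nedić and Bertsekas, 2001), but we need its constants.

**Proposition 1** *The iterates of (1) satisfy $\|u^k-u^*\|^2\le Q(k+\beta)^{-\nu}$. Consequently,*
$$K\le 1+\left(mQ/\Delta^2\right)^{1/\nu}. \tag{3}$$

**Proof:** If $u_a^k\le t_a(D)$, then $u_a^{k+1}\le t_a(D)+\gamma_1D\le t_a(B)$. If $u^k_a>t_a(D)$, then $f_a^k>D\ge y_a^k$, so that $u_a^{k+1}\le u_a^k$. Hence $0\le f^k_a\le B$ throughout, and $\|y^k-f^k\|^2\le mB^2$.

Let $E_k=\|u^k-u^*\|^2$. Since $y^k$ uses shortest routes at $u^k$, and $f^*$ does so at $u^*$, we have $(y^k-f^*)^T(u^k-u^*)\le0$. The Lipschitz condition gives $(f^k-f^*)^T(u^k-u^*)\ge E_k/\Lambda$. The projection in (1) is nonexpansive, so with $s=k+\beta$,
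$$E_{k+1}\le(1-2\nu/s)E_k+\alpha^2mB^2/s^2 .$$

The claimed estimate holds for $k=1$, because $E_1\le m\Lambda^2D^2$. Suppose that it holds for $k$, and note that $\alpha^2mB^2\le\nu Q/3$. If $s\ge2\nu$, then
$$E_{k+1}\le Qs^{-\nu}(1-\nu/s)\le Q(s+1)^{-\nu}.$$
Otherwise $1\le s<2$, and $E_{k+1}\le Q/3\le Q(s+1)^{-\nu}$.

Finally, replacing $u^*$ by $u^k$ changes the difference between two route lengths by at most $\sqrt{mE_k}$. When this is less than $\Delta$, no route with positive excess is shortest at $u^k$. This gives (3). □

## 3 Polynomial Identification

### 3.1 An Isolation Theorem

For $u>0$, let $\mathcal R(u)$ be the family of all the sets $\mathcal R_{pq}(u)$. We call $z\in\Re^{m}$ a *separator* of this family if, in every OD pair, the routes of $\mathcal R_{pq}(u)$ have equal $z$-length and every other route is longer by at least one. Negative components are allowed. A sufficiently large multiple of $u$ is a separator. There are finitely many families, so there is a least number $\kappa$ such that each of them has a separator with $\|z\|_\infty\le\kappa$. It depends on $\mathcal G$ and $\mathcal C$ only.

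The proof below adapts the injection used in Ta-Shma's (2015) proof of the isolation lemma. The additional observation is that a shift along a separator leaves the equilibrium flow unchanged, whatever the functions $\varphi_a$.

**Theorem 1** *Let $\tau$ be uniformly distributed on an axis-parallel cube of side $\sigma$ in the positive orthant. Then, for every $\varepsilon>0$,*
$$\Pr(\Delta\le\varepsilon)\le 2m\kappa\varepsilon/\sigma .$$

**Proof:** We may assume that $2\kappa\varepsilon<\sigma$. Let $\Omega$ be the cube, and $\Omega'$ the concentric cube of side $\sigma-2\kappa\varepsilon$. For each family $F$, fix a separator $z_F$ with $\|z_F\|_\infty\le\kappa$. The vector $u^*(\tau)$ is continuous in $\tau$, since $f^*$ is the unique minimizer of a jointly continuous function over a fixed compact set. The sets
$$\Omega_F=\{\tau\in\Omega'\mid \mathcal R(u^*(\tau))=F\}$$
therefore form a finite Borel partition of $\Omega'$.

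Take $\tau\in\Omega_F$ and put $\tau'=\tau+\varepsilon z_F\in\Omega$. An equilibrium route flow for $\tau$ has the travel times $u^*(\tau)+\varepsilon z_F$ under $\tau'$. At these times the shortest routes are still exactly those of $F$, and all other routes are longer by more than $\varepsilon$. The flow is thus an equilibrium for $\tau'$ too. It follows that $\mathcal R(u^*(\tau'))=F$ and $\Delta(\tau')>\varepsilon$.

In particular, the translates $\Omega_F+\varepsilon z_F$ are pairwise disjoint. They lie in $\Omega$, and their total volume is that of $\Omega'$. Hence
$$\Pr(\Delta>\varepsilon)\ge(1-2\kappa\varepsilon/\sigma)^m\ge1-2m\kappa\varepsilon/\sigma. \qquad\square$$

### 3.2 Two Origins

We say that $\mathcal C$ is *narrow* if it does not contain three pairs with pairwise different origins and pairwise different destinations. This holds, in particular, when there are at most two origins or at most two destinations.

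**Proposition 2** *In every network, $\kappa\le m^{m/2}$. If $\mathcal C$ is narrow, then $\kappa\le|\mathcal N|$.*

**Proof:** The separators of a family form a nonempty polyhedron, described by a system with entries in $\{0,\pm1\}$. A minimal face contains a point whose nonzero components solve a nonsingular square subsystem of order at most $m$. Cramer's rule and Hadamard's inequality give the first bound.

Let $\mathcal C$ be narrow, and fix $u>0$. By König's theorem, $\mathcal C$ is covered by two classes (which may coincide), each having a common origin or a common destination. If class $i$ has the common origin $p$, let $\mathcal N_i$ be the set of nodes reachable from $p$, and let $\pi^i_j$ be the distance from $p$ to $j$. If it has the common destination $q$, let $\mathcal N_i$ be the set of nodes from which $q$ is reachable, and let $-\pi^i_j$ be the distance from $j$ to $q$.

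For an arc $a=(j,j')$ with both ends in $\mathcal N_i$, put $\rho^i_a=u_a+\pi^i_j-\pi^i_{j'}\ge0$, and call the arc *$i$-tight* if $\rho_a^i=0$. A route of class $i$ stays within $\mathcal N_i$, and it is shortest exactly when all its arcs are $i$-tight.

For $j\in\mathcal N_1\cap\mathcal N_2$, let $\omega_j\in\{0,\dots,|\mathcal N|-1\}$ be the rank of $\pi^2_j-\pi^1_j$ among the distinct values of this difference, in increasing order. Put $\omega_j=0$ at the other nodes. On an arc with both ends in $\mathcal N_1\cap\mathcal N_2$, the integer $\omega_{j'}-\omega_j$ then has the same sign as $\rho_a^1-\rho_a^2$. We may therefore define, without conflict,
$$z_a=\begin{cases}0,&\text{if $a$ is 1-tight},\\ \omega_{j'}-\omega_j,&\text{if $a$ is 2-tight},\\ |\mathcal N|,&\text{otherwise.}\end{cases}$$

Put $z^1_a=z_a$ and $z^2_a=z_a+\omega_j-\omega_{j'}$. Consider an arc with both ends in $\mathcal N_i$. If it is $i$-tight, then $z^i_a=0$. If it is tight for the other class only, the sign property gives $z_a^i\ge1$. If it is tight for neither class, then $z^i_a\ge|\mathcal N|-(|\mathcal N|-1)=1$. The $z$-length and the $z^i$-length of a route differ by a number that depends only on its end nodes. Thus $z$ is a separator. □

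Taking $\varepsilon=\sigma\delta/(2m|\mathcal N|)$ in Theorem 1 and using (3), we obtain the positive answer.

**Theorem 2** *Let $\mathcal C$ be narrow, let $\tau$ be distributed as in Theorem 1, and let $\nu$ and $Q$ be given by (2), under the Lipschitz assumption of Section 2. With probability at least $1-\delta$, every run of (1) satisfies*
$$K\le1+\left(\frac{4m^3|\mathcal N|^2Q}{\sigma^2\delta^2}\right)^{1/\nu}.$$
*If $\alpha\ge\Lambda$, this is polynomial in $m$, $|\mathcal N|$, $B$, $\alpha$, $\beta$, $1/\sigma$ and $1/\delta$.*

For arbitrary $\mathcal C$, the same bound holds with $m^{m/2}$ in place of $|\mathcal N|$. We next show that some exponential factor is unavoidable.

## 4 Exponential Identification

### 4.1 Theory

Consider a network in which every OD pair $w\in\mathcal C$ has exactly two routes, named its *main* route and its *side* route. Let $s_w$ be the arc incidence vector of the side route minus that of the main route. Single out a pair $w_0$, and write $s_0=s_{w_0}$ and $\mathcal C'=\mathcal C\setminus\{w_0\}$.

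For $\Gamma\ge2$, we call the network a *$\Gamma$-chain of order $n$* if the following conditions hold.

**(a)** There are numbers $c_w>0$ and a vector $g$, with $c_{w_0}=1$, $\sum_wc_w\le\Gamma$ and $\|g\|_1\le\Gamma$, such that
$$\sum_{w\in\mathcal C}c_ws_w=2^{-n}g. \tag{4}$$

**(b)** Any values in $[-1,1]$ prescribed for $s_w^Tv$, $w\in\mathcal C'$, and for $g^Tv$ are attained by some $v$ with $\|v\|_\infty\le\Gamma$.

**(c)** There is a vector $u^\circ$ with $1\le u_a^\circ\le\Gamma m$ for all $a$, and $s_w^Tu^\circ=0$ for all $w\in\mathcal C$.

**(d)** Every arc lies on a route of some pair in $\mathcal C'$.

Condition (b) will ensure that ties in all the pairs of $\mathcal C'$ survive a perturbation. Condition (a) then forces a near-tie in $w_0$. Below, the constants implied by $O(\cdot)$ depend on $\Gamma$, $\alpha$ and $\beta$ only.

**Theorem 3** *Consider a $\Gamma$-chain of order $n$, where $2^n\ge\Gamma$, with travel times $t_a(f_a)=\tau_a+f_a$. Let $d=78\Gamma^2m^3$ and $\nu=\min\{1,\alpha\}$. There are a vector $\bar\tau$ with $2\le\bar\tau_a=O(m^5)$ and a number $k_0=O(m^{9/\nu})$ such that the following holds whenever*
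$$\|\tau-\bar\tau\|_\infty\le\tfrac12\qquad\text{and}\qquad d\le d_w\le d+\tfrac1{2m},\quad w\in\mathcal C .$$

*(i) The side route of $w_0$ is the only route that is not an equilibrium route, and $\Delta\le3\Gamma m2^{-n}$.*

*(ii) For every run of (1) and every integer $L\ge k_0$ with $2L-1+\beta\le\alpha2^n$, this route is generated in at least $L/(12\Gamma)$ of the iterations $L,\dots,2L-1$.*

**Proof:** Let $S$ be the matrix with columns $s_w$, $w\in\mathcal C'$. By (b), these columns and $g$ are linearly independent, so that $|\mathcal C|\le m$. Applying (b) to the signs of the components of a vector $\eta$ gives
$$\|\eta\|_1\le\Gamma\|S\eta\|_1\le\Gamma\sqrt m\,\|S\eta\|. \tag{5}$$

*The data.* Let $y^\circ$ be the arc flow obtained when all demands use their main routes, and let $\bar y$ be this flow when all demands equal $d$. By (b), choose $v^\circ$ with $S^Tv^\circ=0$, $g^Tv^\circ=1$ and $\|v^\circ\|_\infty\le\Gamma$. Define
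$$\bar\eta_w=9\Gamma m^3c_w+2\Gamma m\quad(w\in\mathcal C'),$$
$$\bar u=(md+2\Gamma^2m+2)\,u^\circ+2\Gamma m\,v^\circ,\qquad \bar\tau=\bar u-\bar y-S\bar\eta .$$
Since $0\le\bar\eta_w\le d$, the vector $\bar y+S\bar\eta$ is a feasible flow for the demands $d$, and its components lie in $[0,md]$. Hence $2\le\bar\tau_a=O(m^5)$. By (c) and (4), $g^Tu^\circ=0$. Therefore $S^T\bar u=0$ and $g^T\bar u=2\Gamma m$.

*The equilibrium.* The vector $\zeta=\tau-\bar\tau+y^\circ-\bar y$ satisfies $\|\zeta\|_\infty\le1$. Decompose it orthogonally as $\zeta=\zeta^\perp-S\eta'$, where $S^T\zeta^\perp=0$. Both terms have norm at most $\sqrt m$, so (5) gives $\|\eta'\|_1\le\Gamma m$. For $\eta=\bar\eta+\eta'$ we obtain
$$\eta_w\ge1,\qquad \sum_{w\in\mathcal C'}\eta_w\le12\Gamma^2m^3\le d-1. \tag{6}$$

Send $\eta_w$ units along the side route of each $w\in\mathcal C'$, and all remaining demand along main routes. The arc flow is $y^\circ+S\eta$, and its travel times are $\bar u+\zeta^\perp$. At these times the two routes of every pair in $\mathcal C'$ are tied. Furthermore, $g^T(\bar u+\zeta^\perp)\in[\Gamma m,3\Gamma m]$. By (4), the side route of $w_0$ is therefore longer than its main route, by at most $3\Gamma m2^{-n}$. Thus
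$$f^*=y^\circ+S\eta,\qquad u^*=\bar u+\zeta^\perp,$$
and (i) follows. By (d) and (6), $f_a^*\ge1$ for all $a$.

We shall need one more estimate. By (4), $-S\eta=9\Gamma m^3(s_0-2^{-n}g)-S(2\Gamma m\,e+\eta')$. Here $s_0^Ts_0\ge2$, $2^{-n}|s_0^Tg|\le1$, $|s_0^Ts_w|\le m$ and $\|2\Gamma m\,e+\eta'\|_1\le3\Gamma m^2$. Hence
$$s_0^T(y^\circ-f^*)\ge6\Gamma m^3. \tag{7}$$

*The iterates.* Let $x^k=u^k-u^*$, which also equals $f^k-f^*$, and let $\varepsilon=\min\{1/2,\alpha/12\}$. Proposition 1 applies with $\Lambda=1$ and $B=(1+\gamma_1)D=O(m^4)$. It yields a number $k_0=O(m^{9/\nu})$, with $k_0\ge\max\{2,\beta\}$, such that $\|x^k\|_\infty\le\varepsilon$ for $k\ge k_0$. Since $u^*\ge\tau+e$, the projection in (1) is inactive for these $k$, and
$$x^{k+1}-x^k=\gamma_k(y^k-f^*-x^k). \tag{8}$$

Let $J_k$ be the set of pairs assigned to their side routes in iteration $k\ge k_0$. If $J_k$ is empty, then $s_w^Tu^k\ge0$ for all $w$, and (4) gives
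$$0\le s_0^Tu^k\le2^{-n}g^Tu^k\le4\Gamma m2^{-n}. \tag{9}$$
If also $\gamma_k\ge2^{-n}$, then (7) and (8) give $s_0^T(u^{k+1}-u^k)\ge5\Gamma m^32^{-n}$. The bounds (9) then fail at $k+1$, so $J_{k+1}$ is nonempty. All the iterations in (ii) have $\gamma_k\ge2^{-n}$. It follows that $J_k\ne\emptyset$ in at least $\lfloor L/2\rfloor\ge L/3$ of them.

*The count.* By (b), choose $v$ with $S^Tv=e$, $g^Tv=0$ and $\|v\|_\infty\le\Gamma$. Then $s_0^Tv\ge-(\Gamma-1)$, by (4). The number
$$v^T(y^k-y^\circ)=\sum_{w\in J_k}d_w\,s_w^Tv$$
is zero if $J_k$ is empty. It is at least $d$ if $J_k$ is nonempty and does not contain $w_0$, and at least $d-2\Gamma d$ if $w_0\in J_k$. If the last case occurs in $N$ of the iterations $L,\dots,2L-1$, then
$$\frac{dL}3-2\Gamma dN\le L\,v^T(f^*-y^\circ)+v^T\sum_{k=L}^{2L-1}(y^k-f^*). \tag{10}$$
From (8), summation by parts gives
$$\sum_{k=L}^{2L-1}(y^k-f^*)=\sum_{k=L}^{2L-1}x^k+\frac1\alpha\Big[(2L-1+\beta)x^{2L}-(L+\beta)x^L-\sum_{k=L+1}^{2L-1}x^k\Big].$$
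Each component of this vector is at most $L\varepsilon(1+6/\alpha)\le L$ in absolute value. Also, $v^T(f^*-y^\circ)=\sum_w\eta_w$. By (6), the right-hand side of (10) is thus at most $13\Gamma^2m^3L=dL/6$. We conclude that $N\ge L/(12\Gamma)$. □

Interchanging the names of the two routes of a pair changes the sign of $s_w$ and does not affect (b)–(d). To verify (a), it is therefore enough to find a relation (4) with nonzero coefficients of either sign, $|c_{w_0}|=1$ and $\sum_w|c_w|\le\Gamma$.

### 4.2 Three Origins

The construction encodes equations in three groups of variables. The expressive power of such three-index systems is familiar from De Loera and Onn (2006).

Let $n\ge1$. The origins are $1,2,3$, counted modulo 3. There are hubs $(1,j)$ for $1\le j\le n+1$, and hubs $(2,j)$ and $(3,j)$ for $0\le j\le n$. Hub $(i,j)$ is said to be of type $i$, and is entered by one arc from origin $i$ and one from origin $i+1$. The destinations are the triples
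$$q_j=(j+1,j,j)\quad(0\le j\le n),\qquad q_j'=(j,j,0),\quad q_j''=(j,0,j)\quad(1\le j\le n).$$
Destination $(j_1,j_2,j_3)$ is entered by one arc from each of the hubs $(1,j_1)$, $(2,j_2)$ and $(3,j_3)$. Every origin forms an OD pair with every destination, and $w_0=(1,q_0)$. The network is acyclic and has $m=15n+9$ arcs.

**Proposition 3** *This network is a 26-chain of order $n$.*

**Proof:** Origin $i$ has exactly two routes to a destination $q$, through hubs of types $i$ and $i-1$. Let $b_{iq}$ be the incidence vector of the first minus that of the second. All routes have two arcs, so (c) holds with $u^\circ=e$. Every arc lies on some route, and the four arcs on the routes of $w_0$ also serve the pairs $(1,q_1')$, $(2,q_0)$ and $(3,q_0)$. This gives (d).

Let $X_{ij}$ be the unit vector of the arc from origin $i$ to hub $(i,j)$, minus that of the arc from origin $i+1$ to this hub. For $q=(j_1,j_2,j_3)$, the arcs entering $q$ cancel in the sum
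$$P(q):=b_{1q}+b_{2q}+b_{3q}=X_{1j_1}+X_{2j_2}+X_{3j_3}.$$
With $G_j=X_{1j}+X_{20}+X_{30}$, we have $P(q_0)=G_1$ and $P(q_j)-P(q_j')-P(q_j'')=G_{j+1}-2G_j$. Hence
$$P(q_0)+\sum_{j=1}^n2^{-j}\big[P(q_j)-P(q_j')-P(q_j'')\big]=2^{-n}G_{n+1}.$$
This is (a), with $g=G_{n+1}$, $\|g\|_1=6$ and $\sum_w|c_w|<12$.

To prove (b), note that the prescribed values determine a required value $\lambda(q)\in[-3,3]$ of $P(q)^Tv$ for each $q\ne q_0$. Put $\chi_{20}=\chi_{30}=0$, and let $\chi_{1,n+1}$ be the value prescribed for $g^Tv$. For $j=n,\dots,1$, put
$$\chi_{1j}=\tfrac12\big[\chi_{1,j+1}-\lambda(q_j)+\lambda(q_j')+\lambda(q_j'')\big],\qquad \chi_{2j}=\lambda(q_j')-\chi_{1j},\qquad \chi_{3j}=\lambda(q_j'')-\chi_{1j}.$$
Then $|\chi_{1j}|\le9$, and all $|\chi_{ij}|\le12$. Let $v$ equal $\chi_{ij}$ on the arc from origin $i$ to hub $(i,j)$, and zero on the other arc entering that hub. This gives the required values of $g^Tv$ and of $P(q)^Tv$ for $q\ne q_0$.

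At each destination $q$, put $v=0$ on the arc from the hub of type 1. Choose $v$ on the arcs from the hubs of types 2 and 3, in this order, so that $b_{2q}^Tv$ and $b_{3q}^Tv$ take their prescribed values. The numbers chosen are at most 13 and 26 in absolute value. For $q\ne q_0$, the value of $b_{1q}^Tv$ is then correct as well, because that of $P(q)^Tv$ is. □

### 4.3 Planar Networks

A *street* is a row of inner nodes $x_1,\dots,x_r$, with two opposite arcs between consecutive nodes, together with a left and a right end node. In an *origin street*, one arc leads from $x_1$ to the left end and one from $x_r$ to the right end. In a *destination street*, these two arcs are reversed. For an inner node $x$, let $V(x)$ be the incidence vector of the path between $x$ and the left end, minus that of the path between $x$ and the right end.

Any values $\lambda_1,\dots,\lambda_r$ of $V(x_1)^Tv,\dots,V(x_r)^Tv$ can be realized as follows. Give both arcs between $x_i$ and $x_{i+1}$ the value $(\lambda_{i+1}-\lambda_i)/2$, and let the value of the left end arc exceed that of the right one by $(\lambda_1+\lambda_r)/2$. We call this the *street rule*.

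To *connect* an origin street $O$ to a destination street $Z$ is to add an arc from left end to left end and an arc from right end to right end. Let $U(O,Z)$ be the unit vector of the first arc minus that of the second. Destination streets have no exits. An inner node $p$ of $O$ therefore has exactly two simple routes to an inner node $q$ of $Z$, and the left route minus the right route is
$$b(p,q)=V(p)+U(O,Z)+V(q). \tag{11}$$

Let $n\ge1$, and take an origin street $O$ with inner nodes $p_0,\dots,p_{4n+3}$, from left to right. For each $i=0,\dots,n+1$, take an origin street $O_i$ and two destination streets $Z_i$ and $Z_i'$, and connect both $O$ and $O_i$ to both $Z_i$ and $Z_i'$.

The inner nodes of these streets are specified by *moves* $\mu=(\ell,\ell',i)$, where $i$ is called the type of the move. For $j=0,\dots,n$, and with $\hat\jmath=\max\{j,1\}$, *block* $j$ consists of the four moves
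$$(4j,4j+1,\hat\jmath),\quad(4j+1,4j+2,\hat\jmath),\quad(4j+2,4j+3,j+1),\quad(4j,4j+3,0).$$
Each move $\mu=(\ell,\ell',i)$ contributes inner nodes $o_\mu$ on $O_i$, $z_\mu$ on $Z_i$ and $z'_\mu$ on $Z_i'$. It also contributes the four OD pairs
$$(p_\ell,z_\mu),\quad(o_\mu,z_\mu),\quad(o_\mu,z_\mu'),\quad(p_{\ell'},z_\mu').$$
Moves of the same type have different values of $\ell$. From left to right, we order their nodes by increasing $\ell$ on $O_i$, and by decreasing $\ell$ on $Z_i$ and $Z_i'$. Let $w_0$ be any pair of block 0. The network has $m=40n+48$ arcs.

**Proposition 4** *This network is planar, and it is a $\Gamma$-chain of order $n$ for an absolute constant $\Gamma$.*

**Proof:** The graph whose vertices are the streets and whose edges are the connections consists of 4-cycles sharing the vertex $O$, so it is outerplanar. Draw the left ends on a circle, with their connections inside it. Draw the right ends in the same positions on a larger concentric circle, with their connections outside it, and draw the streets radially. This is a plane drawing.

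Every inner node belongs to two OD pairs, so every arc of a street serves at least two pairs. Every connection serves one pair for each move of its type. Types 0 and 1, the only ones in block 0, have at least two moves each. This gives (d).

Let $W_i=U(O,Z_i)-U(O_i,Z_i)+U(O_i,Z_i')-U(O,Z_i')$. By (11), every move satisfies
$$b(p_{\ell'},z_\mu')-b(o_\mu,z_\mu')+b(o_\mu,z_\mu)-b(p_\ell,z_\mu)=V(p_{\ell'})-V(p_\ell)-W_i .$$
Take this identity for the last move of block $j$, and subtract it for the other three. We obtain that
$$P_j:=2W_{\hat\jmath}+W_{j+1}-W_0$$
is a sum, with coefficients $\pm1$, of the sixteen vectors $b$ of the block. With $Y_j=3W_j-W_0$, we have $P_0=Y_1$, and $3P_j=2Y_j+Y_{j+1}$ for $j\ge1$. Hence
$$P_0+3\sum_{j=1}^n(-\tfrac12)^jP_j=(-\tfrac12)^nY_{n+1}.$$
This is (a), with $g=(-1)^nY_{n+1}$, $\|g\|_1=32$ and $\sum_w|c_w|<64$.

To prove (b), note that the prescribed values determine required values of $P_j^Tv$ in $[-16,16]$ for $j\ge1$. Put $W_0^Tv=0$. The value prescribed for $g^Tv$ then fixes $W_{n+1}^Tv$. The equations $2W_j^Tv=P_j^Tv-W_{j+1}^Tv$, for $j=n,\dots,1$, fix the remaining values $W_j^Tv$, all within $[-16,16]$. Realize them by putting $U(O,Z_i')^Tv=-W_i^Tv$, with $v=0$ on the other connections.

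The sixteen pairs of a block, viewed as edges, form a cycle on sixteen inner nodes, and different blocks have no inner node in common. Delete one edge from each cycle, choosing $w_0$ in block 0. Starting with the value zero, determine the numbers $V(x)^Tv$ successively along each remaining path, so that (11) gives the prescribed values. For $j\ge1$ the deleted pair also receives its prescribed value, because $P_j^Tv$ is correct. All these numbers are bounded by an absolute constant, and the street rule completes the definition of $v$.

To prove (c), put $V(p_\ell)^Tu^\circ=2\ell$. For each move $\mu=(\ell,\ell',i)$, put
$$V(o_\mu)^Tu^\circ=2\ell,\qquad V(z_\mu)^Tu^\circ=V(z'_\mu)^Tu^\circ=-2\ell,\qquad U(O,Z_i')^Tu^\circ=-2(\ell'-\ell).$$
The last definition is consistent, since $\ell'-\ell$ depends only on the type. Let the other values $U^Tu^\circ$ be zero. By (11), all pairs are then tied. Along each street the values increase from left to right in steps of at least 2, so the street rule gives the inner arcs lengths of at least one. For the end arcs and the connections only differences are prescribed, and we give the shorter arc the length one. All lengths are $O(n)$. □

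We can now state the negative answer.

**Theorem 4** *Fix $\alpha>0$ and $\beta\ge0$. For every sufficiently large $n$, there are an acyclic network with three origins and a planar network, each with $O(n)$ arcs, having the following property. With $t_a(f_a)=\tau_a+f_a$ and suitable demands of size $O(n^3)$, there is a unit cube of positive free-flow times of size $O(n^5)$, throughout which every run of (1) satisfies*
$$K\ge(\alpha2^n-\beta)/2 .$$
*Moreover, there is an absolute constant $c>0$ such that, for all $l$ between a polynomial in $n$ and $\alpha2^n-\beta$, the average $h(l)$ sends at least the fraction $c$ of one OD demand along a route that is not an equilibrium route.*

**Proof:** Apply Theorem 3 to the networks of Propositions 3 and 4. The largest admissible $L$, which exceeds $k_0$ for large $n$, gives the bound on $K$. For $2k_0\le l\le\alpha2^n-\beta$, the choice $L=\lceil l/2\rceil$ gives the second statement, with $c=1/(24\Gamma)$. □

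The starting point $u^1=u^*$ is admissible, so even exact knowledge of the equilibrium travel times does not shorten this period.

## 5 Some Consequences

### 5.1 Other Assignment Methods

When $t_a(f_a)=\tau_a+f_a$ and all $\gamma_k\le1$, the recursion (1) is the same as
$$f^{k+1}=f^k+\gamma_k(y^k-f^k),$$
where $y^k$ is an all-or-nothing assignment at $t(f^k)$. Theorems 3 and 4 therefore also hold for the method of successive averages (Powell and Sheffi, 1982), and for the Frank–Wolfe method with step lengths $2/(k+2)$.

The gap also determines what an accurate objective value says about the routes, whichever method is used.

**Corollary 1** *(i) Let $\mathcal C$ be narrow, and let $\tau$ be distributed as in Theorem 1. With probability at least $1-\delta$, every feasible route flow, with arc flow $f$, carries at most*
$$\frac{2m|\mathcal N|}{\sigma\delta}\,\big(T(f)-T(f^*)\big)$$
*units on routes that are not equilibrium routes.*

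*(ii) Every instance in Theorem 3 has a feasible route flow with $T(f)-T(f^*)=O(m^62^{-n})$ that carries $d/(2\Gamma)$ units on a route that is not an equilibrium route.*

**Proof:** By convexity, $T(f)-T(f^*)\ge(u^*)^T(f-f^*)$. The right-hand side is the sum of the route flows weighted by their excesses. Theorem 1 and Proposition 2 now give (i).

For (ii), start from the equilibrium found in the proof of Theorem 3, and move $c_wd/(2\Gamma)$ units from the main route to the side route in every pair $w\in\mathcal C$. This is feasible, by (6) and the choice of $d$. By (4), the arc flow changes by $\xi=2^{-n}dg/(2\Gamma)$. The objective therefore increases by $\xi^Tu^*+\|\xi\|^2/2=O(m^62^{-n})$. □

### 5.2 Integer Arc Lengths in Acyclic Networks

Bernstein et al. (2024) use a related doubling mechanism to show that preserving the shortest paths of a directed network may require arc lengths with an exponentially large ratio. Those examples cannot arise when all travel times lie in a polynomial range, whereas in our chains only *differences* between route lengths are extreme. For acyclic networks they show that a linear ratio always suffices, and they ask (Open Question 3) whether polynomially bounded *integer* lengths suffice. The network of Section 4.2 answers the exact version of this question in the negative.

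**Corollary 2** *There is an acyclic network with $6n+7$ nodes and positive arc lengths $u$ with the following property. If $z$ is a vector of positive integer lengths, and every shortest path for $z$ is shortest for $u$, then $\|z\|_\infty\ge2^n/6$.*

**Proof:** In the network of Section 4.2, use (b) to choose $u$ with $g^Tu=1$ and $s_w^Tu=2^{-n}/12$ for $w\in\mathcal C'$. By (4), also $s_0^Tu>0$. Adding a multiple of $e$ makes $u$ positive and leaves these values unchanged. Every main route is now the unique shortest route of its pair, so $s_w^Tz\ge1$ for all $w$. Then (4) gives $g^Tz\ge2^n$, and $\|g\|_1=6$. □

## 6 Summary, Conclusions and Further Research

Whether the finite identification in the dual scheme is typically fast depends on the structure of the network and its OD pairs. With two origins, the shortest route structure is governed by the ordering of a single difference of node potentials. A random perturbation of the free-flow times then gives an inverse polynomial gap and, under the assumptions of Theorem 2, a polynomial identification time. With three origins, or in a planar network, the equilibrium conditions can encode repeated halving. The gap is then exponentially small throughout a unit cube of free-flow times, and the route frequencies of the scheme remain wrong long after its travel times have become accurate.

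Some limitations should be noted. The cube in Theorem 4 is inverse polynomial in size relative to the data, and we have not treated perturbations of a fixed relative size. The lower bound on $K$ is proved for modified harmonic step lengths only, although the small gap and Corollary 1 do not depend on any algorithm. The planar example has many origins and two nodes of large degree. It would be of interest to know whether a planar network with a bounded number of origins can behave in the same way, and how small the gap is in real road networks.
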